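\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{{\sc Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}

\title{Exact computation of all walk-based rankings of typical very dense networks via negative parameter Katz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noferini and Wood proved that Katz centrality with parameter $t$ on a graph ranks the nodes in the same way as Katz centrality with parameter $-t$ on the complement graph. We show that, for typical very dense unweighted networks, one negative parameter gives much more: the exact ranking of Katz centrality for every admissible parameter, of every other walk-based centrality with positive coefficients, and of eigenvector centrality. If each of the $n$ nodes misses at most $\Delta$ edges, with $\Delta\ge2$ fixed, these measures can disagree only on nodes whose scores have relative difference at most $n^{-\log_\Delta n+O(1)}$, and this is sharp. In any such graph, directed or not, deleting each edge independently with probability $d/n$, for a large constant $d$, removes all disagreement with high probability. In the random directed graph where each edge is missing with probability $n^{\alpha-1}$, $0\le\alpha<1$, the probability of complete agreement tends to $1$ if and only if $\alpha<1/2$ and $\alpha\ne2/5$. In the random models where we prove agreement, the common ranking, ties included, is obtained with high probability from the list of the $m$ missing edges in $O((n+m)\log^4n)$ bit operations.
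\end{abstract}

\textbf{Keywords:} Katz centrality, dense network, complement graph, negative parameter, eigenvector centrality, smoothed analysis

\section{Introduction}

A \emph{centrality measure} assigns a score to each node of a graph, and its main use is to rank the nodes. Walk-based measures score a node by a weighted count of the walks that leave it. Geometric weights give Katz centrality \cite{Katz}, and factorial weights give total communicability \cite{BK13}. Both depend on a parameter, and both move from degree to eigenvector centrality as that parameter grows \cite{BK15}. In general the ranking depends on these choices.

On a sparse network such scores are cheap to approximate. For Katz and eigenvector centrality this takes time nearly linear in the number of edges, up to logarithms of the accuracy and of condition numbers \cite{AJSS}; a Katz ranking can be extracted by refining upper and lower bounds on the scores \cite{vdG}. For a \emph{very dense} network, which lacks only $O(n)$ edges, Noferini and Wood \cite{NW} pass to the complement. Their main theorem says that Katz centrality with parameter $t$ on $G$ gives the same ranking as Katz centrality with parameter $-t$ on $G^c$. It concerns one measure and one matched value of the parameter. It also leaves a linear system to be solved, and an approximate solution need not decide ties or near ties.

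This article strengthens that theorem for unweighted graphs in which each node misses few edges. We show that the parameters usually need not be matched, that the measure on $G$ need not be Katz, and that the resulting ranking can be found exactly in nearly linear time. Section \ref{sec:background} fixes the notation, and Section \ref{sec:main} contains the new results. Theorem \ref{thm:all} is deterministic: it expresses every walk-based centrality through the complement and bounds the possible disagreement, and Proposition \ref{prop:sharp} shows that the bound is sharp. Theorem \ref{thm:smooth} shows that a slight random perturbation of any graph with small complement degrees makes the agreement exact with high probability. Theorem \ref{thm:random} determines the density exponents at which a random directed graph has this property. The answer is not monotone: besides a threshold at $n^{3/2}$ missing edges, there is an isolated exception at $n^{7/5}$. Section \ref{sec:algorithm} gives the algorithm.

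Several ideas come from earlier work. Zhang \cite{Zhang} expands Perron vectors in walk counts, and compares spectral radii by a lexicographic order on walk counts when a small graph is embedded in a much larger one. Sadler \cite{Sadler} studies the partial order given by dominance of all walk counts. Verbitsky and Zhukovskii \cite{VZ} use Littlewood--Offord bounds and local limit theorems to show that three walk counts distinguish the nodes of $G(n,1/2)$. Anastos, Kwan and Moore \cite{AKM} combine expansion with anticoncentration to distinguish the nodes of a randomly perturbed graph, and our exploration follows that pattern. Here it is not enough to distinguish two nodes: the first difference between their walk counts must outweigh all the later ones. This is the purpose of Lemma \ref{lem:det} and of the sharp estimates in Subsection \ref{sec:random}.

\section{Background material}\label{sec:background}

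Graphs are unweighted, have node set $\{1,\dots,n\}$, and may be directed and have loops. Let $e$ be the vector of all ones, $e_i$ the $i$-th unit vector, and $J=ee^T$. Logarithms are natural unless a base is shown.

\begin{definition}
If $G$ has adjacency matrix $A$, its \emph{complement} $G^c$ has adjacency matrix $B=J-A$. We write $\deg v$ for the sum of row $v$ of $B$, and $\Delta$ for an upper bound on these sums. Degrees and neighbours always refer to $G^c$.
\end{definition}

Graphs without loops need no separate treatment. For them $B=I+B'$, where $B'$ describes the complement without loops, and $(I+sB)^{-1}e$ is a positive multiple of $(I+\frac{s}{1+s}B')^{-1}e$.

\begin{definition}
A \emph{walk-based centrality} on $G$ is a convergent series $\sum_{k\ge0}c_kA^ke$ with all $c_k>0$. If $\Delta<n/2$, let $\C(G)$ be the family consisting of
\begin{enumerate}
\item all walk-based centralities on $G$;
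\item eigenvector centrality, i.e., the nonzero vectors $x\ge0$ with $Ax=\rho(A)x$;
\item the Katz centralities $(I+sB)^{-1}e$ on $G^c$ with negative parameter $-s$, for $0<s\le2/n$.
\end{enumerate}
We call $G$ \emph{unanimous} if all members of $\C(G)$ give the same ranking, ties included.
\end{definition}

Katz centrality $(I-tA)^{-1}e$ is the case $c_k=t^k$, $0<t<\rho(A)^{-1}$, and total communicability is the case $c_k=\beta^k/k!$. Theorems 3.1 and 3.4 of \cite{NW} state, for graphs of any density, that $(I-tA)^{-1}e$ and $(I+tB)^{-1}e$ give the same ranking.

\begin{definition}
For a pair of nodes $i\ne j$, put
\[ y_k=(e_i-e_j)^TB^k,\qquad \delta_k=y_ke. \]
The \emph{depth} $r\ge1$ of the pair is the least $k$ with $\delta_k\ne0$, or $\infty$ if there is none. The pair is \emph{stable} if $r=\infty$ or
\begin{equation}\label{eq:stable}
\sum_{s\ge1}(2/n)^s|\delta_{r+s}|\le|\delta_r|/2 .
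\end{equation}
The \emph{alternating order} puts $i$ above $j$ if $(-1)^r\delta_r>0$, and ties them if $r=\infty$.
\end{definition}

Thus $\delta_k$ is the difference between the numbers of walks of length $k$ from $i$ and from $j$ in $G^c$. The alternating order prefers fewer missing edges, then more walks of length $2$ in $G^c$, then fewer of length $3$, and so on.

We use the inequalities of Chernoff, Bernstein and Berry--Esseen, and Hoeffding's inequality for sampling without replacement \cite{Hoeffding}. We also use the Kolmogorov--Rogozin inequality \cite{Rogozin}: if $X_1,\dots,X_N$ are independent, take finitely many values, and $\max_x\Pr(X_l=x)\le1-q$ for all $l$, then
\begin{equation}\label{eq:KR}
\max_x\Pr(X_1+\dots+X_N=x)\le C(Nq)^{-1/2}
\end{equation}
with an absolute constant $C$. The letters $c,C$ denote positive constants that may change from line to line. In asymptotic arguments $n$ is large.

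\section{Ranking very dense networks via the complement graph}\label{sec:main}

\subsection{Graphs with few missing edges per node}

We first transfer every member of $\C(G)$ to the complement.

\begin{theorem}\label{thm:all}
Suppose that $\Delta<n/2$.
\begin{enumerate}
\item[(a)] Every $x\in\C(G)$ has the form $x=\sum_{l\ge0}g_l(-B)^le$ with $0<g_{l+1}\le2g_l/n$ for all $l$.
\item[(b)] Every $x\in\C(G)$ ranks each stable pair according to the alternating order. In particular, $G$ is unanimous if all pairs are stable.
\item[(c)] Let $2\le\Delta\le n/8$ and $K=\lfloor\log_\Delta(n/8)\rfloor$. If two members of $\C(G)$ rank $i$ and $j$ differently, then every $x\in\C(G)$ satisfies
\[ |x_i-x_j|\le2\,(2\Delta/n)^K\min(x_i,x_j). \]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $w_k=e^TA^ke$ and $w_{-1}=1$. Since $A^{k+1}e=w_ke-BA^ke$, induction gives
\begin{equation}\label{eq:walks}
A^ke=\sum_{l=0}^kw_{k-1-l}(-B)^le .
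\end{equation}
As $Ae\ge(n/2)e$, we have $w_k\ge(n/2)w_{k-1}$ for all $k\ge0$. For a walk-based centrality, the numbers
\[ g_l=\sum_{k\ge l}c_kw_{k-1-l} \]
are therefore finite and satisfy $0<g_{l+1}\le2g_l/n$. Since $B^le\le\Delta^le$ and $2\Delta/n<1$, we may sum \eqref{eq:walks} against $c_k$ and exchange the sums. This proves (a) for walk-based centralities. For $(I+sB)^{-1}e$ take $g_l=s^l$. Finally, if $Ax=\rho x$ with $\rho=\rho(A)\ge n-\Delta>n/2$, then $(\rho I+B)x=(e^Tx)e$. So eigenvector centrality is a positive multiple of $(I+B/\rho)^{-1}e$.

By (a), $x_i-x_j=\sum_{l\ge r}(-1)^lg_l\delta_l$. For a stable pair of finite depth, the terms with $l>r$ add up to at most $g_r|\delta_r|/2$ in modulus. This proves (b).

For (c), put $\lambda=2\Delta/n\le1/4$, and note that $|\delta_l|\le\Delta^l$. If $r<K$, the left hand side of \eqref{eq:stable} is at most $\Delta^r\lambda/(1-\lambda)\le1/3$, so the pair is stable. A disputed pair thus has $r\ge K$, whence $|x_i-x_j|\le g_0\lambda^K/(1-\lambda)$. On the other hand, each entry of $x$ is at least $g_0(1-2\lambda)/(1-\lambda)$.
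\end{proof}

For Katz centrality, $g_l=t^lg_0$, and (a) is the formula of \cite{NW}. In particular,
\begin{equation}\label{eq:sign}
x_i-x_j\text{ has the sign of }\delta(-t),\qquad\text{where }\delta(z)=\sum_{l\ge0}\delta_lz^l .
\end{equation}
For $n=10^6$ and $\Delta=10$, the relative bound in (c) is below $10^{-23}$. For fixed $\Delta$ it is $n^{-\log_\Delta n+O(1)}$, and this cannot be improved.

\begin{proposition}\label{prop:sharp}
Fix $\Delta\ge2$. For all large $n$ there is a directed graph with degrees at most $\Delta$ in which Katz centrality orders two nodes in opposite ways for small $t$ and for $t=1/n$. At $t=1/n$ their scores have relative difference at least $n^{-\log_\Delta n-O(1)}$. All missing edges lie within a set of $O(\log n)$ nodes.
\end{proposition}

\begin{proof}
Let $L$ be least with $\Delta^L\ge2n$. We build $G^c$ from four parts.
\begin{itemize}
\item A core of $\Delta$ nodes with all $\Delta^2$ edges. Let $i$ be one of these nodes.
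\item A ladder of $L$ layers of $\Delta$ nodes. Each node points to the whole next layer, if there is one.
\item A directed path on $L-1$ nodes, each of which also points to $\Delta-1$ core nodes.
\item A node $j$ that points to the first node of the path, to one node of the first layer, and to $\Delta-2$ core nodes.
\end{itemize}
Put $\Gamma=(1-\Delta z)^{-1}$ and $\Psi_v=\Gamma-\sum_k(B^ke)_vz^k$. Then
\[ \Psi_v=z\sum_uB_{vu}\Psi_u+z(\Delta-\deg v)\Gamma . \]
Hence $\Psi_v$ is $0$ on the core, $(\Delta z)^L\Gamma$ on the first layer, and $z^{L-1}\Gamma$ at the first node of the path. It follows that
\[ \delta(z)=\Psi_j=z^L(1+\Delta^Lz)\Gamma . \]
So $\delta(-t)$ changes sign at $t=\Delta^{-L}<1/n$, and $|\delta(-1/n)|\ge n^{-L}/2$. The value $t=1/n$ is admissible because $A\ne J$ implies $\rho(A)<n$. As the entries of $(I+B/n)^{-1}e$ are $1+o(1)$, the claim follows from \eqref{eq:sign}.
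\end{proof}

\begin{remark}
Some bound on the degrees is needed, even when only $O(n)$ edges are missing. Suppose that two nodes miss all their outgoing edges, $j$ misses only the edges to these two, $i$ misses only the edge to a fifth node $u$, and nothing else is missing. The Katz scores satisfy $x_i-x_j=t(2-x_u)$, and $x_u$ increases from $1$ to $\infty$ with $t$. The order is reversed, with relative differences of order $1/n$.
\end{remark}

\subsection{Randomly perturbed graphs}\label{sec:smooth}

The disagreement in Proposition \ref{prop:sharp} is fragile. Let $G_0$ be any graph whose complement $B_0$ has row sums at most $\Delta_0$. Let $G$ be obtained by deleting each edge of $G_0$ independently with probability $p=d/n$. If $G_0$ is undirected, we may instead delete undirected edges, and the following theorem covers both models.

\begin{theorem}\label{thm:smooth}
There are absolute constants $C_0,C_1,\gamma>0$ such that, if
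\[ \Delta_0\le\exp(\gamma\sqrt{\log n})\qquad\text{and}\qquad C_0\log(\Delta_0+2)\le d\le n^\gamma, \]
then, with probability $1-O(1/n)$, all pairs are stable and all finite depths are at most $C_1\log n$. In particular, $G$ is unanimous with probability $1-O(1/n)$.
\end{theorem}

For bounded $\Delta_0$ we may take $d$ constant, so that $G$ still lacks only $O(n)$ edges. Taking $G_0$ complete gives the complement of an Erd\H{o}s--R\'enyi graph.

Fix a pair $i\ne j$. Let $F_k$ be the set of nodes $v$ such that $y_k(v)\ne0$ and $y_l(v)=0$ for all $l<k$, and put $S_k=F_0\cup\dots\cup F_{k-1}$. The vector $y_k$ is supported on $S_{k+1}$, and
\begin{equation}\label{eq:next}
\delta_{k+1}=\sum_{v\in S_{k+1}}y_k(v)\deg v .
\end{equation}
For $k\ge1$, each node of $F_k$ is an out-neighbour of a node of $S_k$, so $|S_{k+1}|\le(1+\Delta)|S_k|$. The rows of $B$ indexed by $S_k$ determine $y_k$, $F_k$ and $\delta_1,\dots,\delta_k$.

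The bound $|\delta_l|\le\Delta^l$ is too weak when the depth is of order $\log n$. The next lemma replaces it by a bound in terms of the explored set.

\begin{lemma}\label{lem:det}
Let $1\le k\le r<\infty$ and $S=S_k$, and let $B_S$ be the principal submatrix of $B$ on $S$. Suppose that each cofactor of $I-zB_S$ has degree at most $E$, and that the moduli of its coefficients sum to at most $H$. Then $k\le E+1$, and the pair is stable provided that
\[ 64\,|S|^2H\Delta^{2+r-k}\le n . \]
\end{lemma}

\begin{proof}
Let $Q=\det(I-zB_S)$ and $X=y_0\operatorname{adj}(I-zB_S)$, extended by zero outside $S$. Let $P$ agree with $zXB$ outside $S$ and vanish on $S$. Then $X(I-zB)=Qy_0-P$, that is,
\begin{equation}\label{eq:XP}
Q\sum_{l\ge0}y_lz^l=X+P(I-zB)^{-1}.
\end{equation}
The vectors $y_0,\dots,y_{k-1}$ are supported on $S$, so $y_l=y_0B_S^l$ for $l<k$. The left hand side of \eqref{eq:XP} therefore equals $X$ modulo $z^k$, and so $z^k$ divides $P$.

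Multiplying \eqref{eq:XP} by $e$ gives
\[ u(z):=Q(z)\delta(z)=Xe+P(I-zB)^{-1}e, \]
a series whose lowest term has degree $r$. If $k>E+1$, then $P=0$, because its degree is at most $E+1$. But then $u=Xe$ has degree at most $E<r$, a contradiction.

The moduli of all coefficients of all entries sum to at most $2|S|H$ for $X$, and to at most $2|S|H\Delta$ for $P$. Hence the coefficients of $u$ satisfy $|u_l|\le4|S|H\Delta^{1+l-k}$ for $l\ge k$. The eigenvalues of $B_S$ have modulus at most $\Delta$, so the coefficient of $z^s$ in $1/Q$ has modulus at most $(|S|\Delta)^s$. From $\delta=u/Q$ and $s+1\le2^s$ we get
\[ |\delta_{r+s}|\le4|S|H\Delta^{1+r-k}(2|S|\Delta)^s . \]
The left hand side of \eqref{eq:stable} is thus at most $32|S|^2H\Delta^{2+r-k}/n\le1/2$, while $|\delta_r|\ge1$.
\end{proof}

Write $B=\max(B_0,R)$ entrywise, where the entries of $R$ are independent Bernoulli$(p)$ variables, subject to symmetry in the undirected model. At step $k$ we process the nodes $v\in F_k$ one at a time, revealing one by one the entries $R_{vu}$ that are still unknown. Let $\F_k$ be the information available before step $k$.

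A revealed entry $R_{vu}=1$ is a \emph{new edge} with head $u$. During step $k$, a node is \emph{marked} if it is $i$ or $j$, the head of an earlier new edge, or an out-neighbour of $S_{k+1}$ in $B_0$. All nodes of $S_{k+1}$ are marked. A \emph{collision} is a new edge whose head was already marked.

\begin{lemma}\label{lem:coll}
Let $\gamma$ be small, $\Delta_0\le\exp(\gamma\sqrt{\log n})$ and $0\le d\le n^\gamma$. With probability $1-O(n^{-3})$, all degrees are at most $\Delta:=\Delta_0+6d+10\log n$, and at most three collisions occur in total during the steps $k$ with $|S_{k+1}|\le n^{1/20}$.
\end{lemma}

\begin{proof}
The degree bound is Chernoff's inequality. When it holds, these steps reveal at most $n^{1/20}(2+n^{1/20}\Delta)\le n^{1/8}$ entries $R_{vu}$ with $u$ marked. Whether $u$ is marked is known before the entry is revealed. So four collisions have probability at most $(n^{1/8}p)^4\le n^{-3}$.
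\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
It suffices to treat a fixed pair with failure probability $O(n^{-3})$. Take $C_0$ large and put
\[ N_0=3+\lceil100\log n/d\rceil,\qquad \tau=\left\lceil5\sqrt{\log n/\log d}\,\right\rceil . \]
With $\Delta$ as in Lemma \ref{lem:coll},
\[ (\tau+2)\log(1+\Delta)\le(8\gamma+5\sqrt\gamma+o(1))\log n. \]
So, for small $\gamma$,
\begin{equation}\label{eq:small}
N_0(1+\Delta)^{\tau+2}\le n^{1/100}.
\end{equation}

For $N\le n/2$, the first $N$ processed nodes reveal at least $Nn/2$ entries. By Chernoff's inequality, with probability $1-O(n^{-3})$ they produce at least $Nd/4$ new edges, simultaneously for all $N_0\le N\le n/2$ that are reached. We assume this event and that of Lemma \ref{lem:coll}.

Consider a new edge $(v,u)$ of step $k$ whose head is not the head of any collision up to that step. Then $u\notin S_{k+1}$, and $v$ is the only in-neighbour of $u$ in $S_{k+1}$. Hence $y_{k+1}(u)=y_k(v)\ne0$ and $u\in F_{k+1}$. The collisions exclude at most six new edges, and the others have distinct heads. Therefore
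\begin{equation}\label{eq:growth}
N_0\le|S_{k+1}|\le n^{1/20}\quad\Longrightarrow\quad|S_{k+2}|\ge d|S_{k+1}|/4-6\ge d|S_{k+1}|/5 .
\end{equation}

Let $k_0\ge1$ be the first $k$ with $|S_{k+1}|\ge N_0$, or $\infty$ if there is none. This is a stopping time. If it is finite, then \eqref{eq:small} and \eqref{eq:growth} give
\begin{equation}\label{eq:front}
|F_{k_0+l}|\ge d^{l/2}\quad\text{and}\quad|S_{k_0+l+1}|\le n^{1/20}\qquad(0\le l<\tau).
\end{equation}
Take $k=k_0+l$ and condition on $\F_k$, which determines whether \eqref{eq:front} holds for this $l$. Suppose that it does. There are at least $n|F_k|/2$ entries $R_{vu}$ with $v\in F_k$, $u\notin S_{k+1}$ and $(B_0)_{vu}=0$. They are independent and unrevealed. Each occurs in \eqref{eq:next} with coefficient $y_k(v)\ne0$; this is also true in the undirected model, because $y_k(u)=0$. By \eqref{eq:KR},
\[ \Pr(\delta_{k+1}=0\mid\F_k)\le C(d|F_k|)^{-1/2}\le d^{-(l+1)/4}. \]
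The product of these bounds over $0\le l<\tau$ is at most $d^{-\tau^2/8}\le n^{-3}$. We may thus assume that $r\le k_0+\tau$.

If $r=\infty$ there is nothing to prove. Otherwise apply Lemma \ref{lem:det} with $k=\min(k_0,r)$, so that $|S|<N_0$ and $r-k\le\tau$. At most $|S|+3$ of the new edges revealed before step $k$ have their head in $S$. So $R$ has at most $2|S|+6$ nonzero entries in $S\times S$. Bounding a cofactor by a product of row sums, we can take $E=|S|-1$ and
\[ H=\prod_{v\in S}\Bigl(1+\Delta_0+\sum_{u\in S}R_{vu}\Bigr)\le2^6(4+4\Delta_0)^{N_0}\le n^{1/2}, \]
where the last step uses $d\ge C_0\log(\Delta_0+2)$. By \eqref{eq:small}, the pair is stable. Moreover, $r\le N_0+\tau=O(\log n)$.
\end{proof}

\begin{remark}
The constant $C_0$ cannot be arbitrarily small. Take $\Delta_0=2$, and fill the complement of $G_0$ with disjoint copies of the graph of Proposition \ref{prop:sharp}, each on $N=O(\log n)$ nodes. If $d$ is a small constant, the rows of each copy are left untouched with probability $(1-p)^{nN}\ge n^{-1/2}$, independently. With high probability some copy survives, and $G$ is not unanimous.
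\end{remark}

\subsection{Random directed graphs}\label{sec:random}

We now let the $n^2$ entries of $B$ be independent Bernoulli$(p)$ variables, with $p=d/n$. About $dn$ edges are then missing from $G$. In this model no lower bound on $d$ is needed, and the admissible exponents can be determined exactly.

\begin{theorem}\label{thm:random}
\begin{enumerate}
\item[(a)] Fix $\varepsilon>0$, and suppose that $0\le d\le n^{2/5-\varepsilon}$ or $n^{2/5+\varepsilon}\le d\le n^{1/2-\varepsilon}$. With probability $1-o(1)$, all pairs are stable and all finite depths are at most $C_1\log n$, for an absolute constant $C_1$.
\item[(b)] Let $d=n^\alpha$, where $\alpha=2/5$ or $1/2\le\alpha<1$ is fixed. With probability bounded away from $0$, Katz centrality on $G$ orders some pair in opposite ways for small $t$ and for $t=1/n$.
\end{enumerate}
Hence, for $d=n^\alpha$ with $0\le\alpha<1$, the probability that $G$ is unanimous tends to $1$ if and only if $\alpha<1/2$ and $\alpha\ne2/5$.
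\end{theorem}

The exception has a simple cause. When the earlier differences vanish, $\delta_k$ is spread over a range of order $d^{k/2}$. At $d=n^{2/5}$ we therefore expect $n^2d^{-5}=1$ pairs, up to a constant, with $(\delta_1,\delta_2,\delta_3,\delta_4)=(0,0,0,1)$. At the same density $\delta_5$ has order $d^{5/2}=n$, just enough to overturn $\delta_4$. For smaller exponents $\delta_5$ is too small, and for larger ones such pairs disappear. The rest of this subsection contains the proof.

\begin{proof}[Proof of (a) for $d\le n^\gamma$]
Theorem \ref{thm:smooth} with $B_0=0$ covers $d\ge C_0\log2$, so let $d$ be bounded. Fix a pair and assume the event of Lemma \ref{lem:coll}, so that $\Delta=O(\log n)$. We claim that, outside an event of probability $O(n^{-3})$, if $r<\infty$ then
\begin{equation}\label{eq:thin}
|S_r|\le n^{1/20}\qquad\text{and}\qquad\ell:=\#\{k<r:F_k\ne\emptyset\}=O(\log n).
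\end{equation}
If $d\le1/2$, comparison with a subcritical branching process shows that only $O(\log n)$ nodes are reachable from $i$ and $j$, which suffices.

If $d\ge1/2$, each value of a degree has probability at most $2/3$. By \eqref{eq:next} and \eqref{eq:KR}, whenever $F_k\ne\emptyset$,
\[ \Pr(\delta_{k+1}=0\mid\F_k)\le\min(2/3,\;C|F_k|^{-1/2}). \]
So, with probability $1-O(n^{-3})$, at most $8\log n$ indices $k<r-1$ have $F_k\ne\emptyset$, and at most $400$ have $|F_k|\ge n^{1/50}$. Each step multiplies $|S_k|$ by at most $1+\Delta$. Hence $|S_r|\le\ell\,n^{1/50}(1+\Delta)^{401}$, and \eqref{eq:thin} follows.

Put $S=S_r$. For each $k\ge1$ and each node of $F_k\subseteq S$, choose an edge entering it from $S_k$. These edges form a forest rooted at $i,j$, of height less than $\ell$. By Lemma \ref{lem:coll}, at most three other edges lie inside $S$.

A nonzero term of a given cofactor of $I-zB_S$ corresponds to a disjoint union of cycles and one, possibly trivial, path with prescribed ends. Two such unions that use the same edges outside the forest are equal, since their difference is a circulation on a forest. Each union consists of at most three such edges and at most four forest paths. We can therefore take $H=8$ and $E=4\ell$ in Lemma \ref{lem:det}, with $k=r$. The pair is stable and $r\le4\ell+1$. A union bound over the pairs concludes the proof.
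\end{proof}

From now on $n^\gamma\le d\le n^{1-\gamma}$, where $\gamma>0$ is fixed and may be decreased if necessary. An event is \emph{overwhelming} if it fails with probability $O(n^{-M})$ for every $M$. We write $X\prec a$ if $|X|\le n^\eta a$ is overwhelming for every fixed $\eta>0$. When $|X|$, $a$ and $1/a$ are bounded by a fixed power of $n$, such a bound passes to conditional expectations of $X$.

Put $Z=B-pJ$. We have $\deg v-d\prec\sqrt d$ for all $v$. The event $\|Z\|_2\le C\sqrt d$ is also overwhelming; see \cite[Corollary 3.12 and Remark 3.13]{BvH}, applied to the symmetric dilation of $Z$. Part (a) of the next lemma is a directed version of a moment bound in \cite{EKYY}.

\begin{lemma}\label{lem:moments}
Fix $k\ge1$.
\begin{enumerate}
\item[(a)] $(Z^ke)_i\prec d^{k/2}$.
\item[(b)] Let $Z'$ be obtained from $Z$ by setting a fixed set of rows to zero. Let $T$ be a fixed set with $|T|p\ge c$, and let $\Pi_T$ be the coordinate projection onto $T$. If the row vector $y$ is supported on $T$, and $y,x$ are fixed with entries in $[-1,1]$, then
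\[ yZ'\Pi_T(Z')^{k-1}x\prec|T|\,p^{1/2}d^{(k-1)/2}. \]
\end{enumerate}
\end{lemma}

\begin{proof}
Expand the $q$-th moment, for fixed even $q$, as a sum over $q$ walks of length $k$. A term vanishes unless every edge that occurs does so at least twice. It then has modulus at most $p^a$, where $a\le qk/2$ is the number of distinct edges. There are $O(1)$ patterns of coincidences among the nodes.

In (a), the union of the walks is connected and has at most $a$ nodes other than $i$. So each pattern contributes at most $(np)^a\le d^{qk/2}$.

In (b), the first two nodes of each walk lie in $T$. Let $b$ be the number of nodes, and $b'$ the number of those that never occur in the first two positions. Each of the latter is the head of an edge used at least twice, never as a first step, so $b'\le q(k-1)/2$. A component formed by a single walk contains a cycle, and there are at most $q/2$ other components, so $b\le a+q/2$. Each pattern contributes at most
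\[ |T|^{b-b'}n^{b'}p^a\le|T|^{q/2}(|T|p)^a(n/|T|)^{b'}\le C\bigl(|T|^2p\,d^{k-1}\bigr)^{q/2}. \]
Both claims follow from Markov's inequality with $q$ large.
\end{proof}

Put $h_k=y_0Z^ke$. Arguing as for \eqref{eq:walks}, with $B=pJ+Z$, we obtain
\begin{equation}\label{eq:center}
\delta_k=\sum_{l=0}^kb_{k-l}h_l,\qquad b_0=1,\quad b_s=p\,e^TB^{s-1}e .
\end{equation}
So the first nonzero $h_k$ is $h_r=\delta_r$. Overwhelmingly, $0\le b_s\le(2d)^s$ and $|h_l|\le2(3d)^l$ for all $s,l$. Using the latter bound for $l$ above a large constant, and Lemma \ref{lem:moments}(a) for the other terms, we get for fixed $k$
\begin{equation}\label{eq:tail}
\sum_{l\ge k}(2/n)^{l-k}|h_l|\prec d^{k/2}.
\end{equation}

We need anticoncentration for $\nu=1$ pair, and also for $\nu=2$ distinct unordered pairs at once. Let $Y_k(v)\in\mathbb Z^\nu$ collect the values $y_k(v)$ of the pairs, and define $F_k,S_k,\F_k$ using $Y_k$ in place of $y_k$. Define the bounded integer $D\ge2$ by
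\[ d^{D-1}\le n/100<d^D . \]

\begin{lemma}\label{lem:fourier}
Overwhelmingly, $|F_k|\ge cd^k$ and $|S_{k+1}|\le5d^k$ for $k<D$, and
\begin{equation}\label{eq:Phi}
\Phi_k(\theta):=\sum_{v\in F_k}\bigl(1-\cos(\theta\cdot Y_k(v))\bigr)\ge c\min(n,d^k|\theta|^2)-1/n
\end{equation}
for all $k\le D$ and $\theta\in[-\pi,\pi]^\nu$. Moreover, for $k\le D+1$, the probability that $\delta_1,\dots,\delta_k$ take prescribed values for all $\nu$ pairs is at most $Cd^{-\nu k(k+1)/4}$.
\end{lemma}

\begin{proof}
By the degree bound, for $k<D$ at most $5d^k\le n/20$ nodes are within distance $k$ of the pairs. For each $a\le\nu$, pair $a$ has a node that is in no other pair. At this node $Y_0$ is, up to sign, the $a$-th unit vector. Let $U_k^a$ be the set of nodes of $F_k$ at which $Y_k$ equals that same vector.

We show by induction that overwhelmingly $|U_k^a|\ge cd^k$ for $k<D$. Let $k\le D-2$ and condition on $\F_k$. At least $n/2$ nodes lie outside $S_{k+1}$ and have no in-neighbour in $S_k$. Each of them joins $U_{k+1}^a$ if it has exactly one in-neighbour in $F_k$, and this lies in $U_k^a$. These events are independent, and have probability at least $p|U_k^a|/2$ because $p|F_k|\le1/20$. Chernoff's inequality completes the induction. This proves the bounds on $F_k$, and \eqref{eq:Phi} for $k<D$.

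For $k=D$, fix $\theta\ne0$ and choose $a$ with $|\theta_a|$ maximal. Condition on $\F_{D-1}$ and on the rows in $F_{D-1}\setminus U_{D-1}^a$. For $v\notin S_D$ we then have $\theta\cdot Y_D(v)=\phi_v\pm\theta_a\beta_v$. Here $\phi_v$ is fixed, and the $\beta_v$ are independent binomial variables with mean $\mu\asymp d^D/n\ge c$. With $\ell=\lceil\sqrt\mu\,\rceil$, each of the $2\ell$ consecutive integers starting at $\lfloor\mu\rfloor$ is taken by $\beta_v$ with probability at least $c/\ell$.

Put $g=\min(\ell,\lfloor\pi/|\theta_a|\rfloor)$, so that $c\min(1,\ell|\theta|)\le g|\theta_a|\le\pi$. Of two values of $\beta_v$ that differ by $g$, at least one puts $\theta\cdot Y_D(v)$ at distance at least $g|\theta_a|/2$ from $2\pi\mathbb Z$. So each $v\notin S_D$ independently contributes at least $c\min(1,\ell^2|\theta|^2)$ to $\Phi_D(\theta)$, with probability at least $c$. Hence $\Phi_D(\theta)\ge c\min(n,d^D|\theta|^2)$, except with conditional probability $e^{-cn}$. Both sides have Lipschitz constants polynomial in $n$. A union bound over a grid of polynomial size gives \eqref{eq:Phi}.

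Finally, $|1-p+pe^{\mathrm ix}|^2=1-2p(1-p)(1-\cos x)$. By \eqref{eq:next}, given $\F_k$, the characteristic function of the vector of differences $\delta_{k+1}$ therefore has modulus at most
\begin{equation}\label{eq:char}
\exp\bigl(-d(1-p)\Phi_k(\theta)\bigr)\le C\exp\bigl(-c\min(dn,d^{k+1}|\theta|^2)\bigr)
\end{equation}
when \eqref{eq:Phi} holds. By Fourier inversion, each value then has conditional probability at most $Cd^{-\nu(k+1)/2}$. Multiplying these bounds proves the last claim.
\end{proof}

For $\nu=1$, taking $\theta=\pi$ and $\theta=d^{-k/2}$ in \eqref{eq:Phi} gives
\begin{equation}\label{eq:var}
|F_D|\ge cn,\qquad\sum_{v\in F_k}y_k(v)^2\ge cd^k\quad(k\le D).
\end{equation}
Let $\G_k$ be generated by $\F_k$ and all the degrees. It determines $\delta_{k+1}$. Given $\G_k$, the out-neighbourhoods of the nodes $v\notin S_k$ are independent uniform sets of the prescribed sizes. So the variables
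\[ X_v=\sum_uB_{vu}\deg u\qquad(v\notin S_k) \]
are conditionally independent. Each of $\delta_{k+2}=y_kB^2e$ and $y_kZ^2e$ differs from $\sum_{v\in F_k}y_k(v)X_v$ by a $\G_k$-measurable term.

\begin{proof}[Proof of (a) for $d\ge n^\gamma$]
Here $D\ge3$. Fix $0<\eta<\min(\varepsilon,1/20)$ and put $L_r=n^{\eta-1}d^{(r+1)/2}$. By \eqref{eq:center} and \eqref{eq:tail}, overwhelmingly every pair with $r\le D+2$ satisfies
\[ \sum_{s\ge1}(2/n)^s|\delta_{r+s}|\le|\delta_r|/4+L_r/4 . \]
Such a pair can only be unstable if $1\le|\delta_r|<L_r$. It suffices to show that a fixed pair has probability $o(n^{-2})$ of satisfying this, or of having $r>D+2$.

For $r\le D+1$, the event $1\le|\delta_r|<L_r$ requires $d^{(r+1)/2}>n^{1-\eta}$. By Lemma \ref{lem:fourier}, its probability is at most
\[ CL_rd^{-r(r+1)/4}=Cn^{\eta-1}d^{-(r+1)(r-2)/4}. \]
The case $r\le3$ is impossible, since $d^2\le n^{1-2\varepsilon}$. The case $r=4$ forces $d\ge n^{2/5+\varepsilon}$, and the bound is then $O(n^{\eta-2-5\varepsilon/2})$. For $r\ge5$ it is $O(n^{-5(1-\eta)/2})$.

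In the remaining cases $\delta_1=\dots=\delta_{D+1}=0$ and $|\delta_{D+2}|\le L_{D+2}$. Overwhelmingly, all degrees lie in $[1,2d]$ and no value is shared by more than $n/2$ of them. Condition on $\G_D$, and draw the out-neighbours of $v\in F_D$ one at a time. The last draw shows that each value of $X_v$ has probability at most $(n/2)/(n-2d)\le2/3$. By \eqref{eq:KR} and \eqref{eq:var}, each value of $\delta_{D+2}$ has conditional probability at most $Cn^{-1/2}$. The probability in question is thus at most
\[ C(1+L_{D+2})\,n^{-1/2}d^{-(D+1)(D+2)/4}\le C\bigl(n^{-1/2}d^{-5D/3}+n^{\eta-3/2}d^{-2D/3}\bigr)=O(n^{\eta-13/6}), \]
where we used $D\ge3$ and $d^D>n/100$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $k=3$ if $\alpha=2/5$, let $k=2$ if $1/2\le\alpha\le2/3$, and let $k=1$ if $\alpha>2/3$. Put $\omega=d^{-(k+1)(k+2)/4}$. In each case
\[ k\le D,\qquad d^{(k+2)/2}\ge n,\qquad d^{(k+3)/2}\le n^{2-c},\qquad n^2\omega\ge1 . \]
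Let $\mathcal E_{ij}$ be the event that $\delta_1=\dots=\delta_k=0$, $\delta_{k+1}=1$ and $h_{k+2}\ge2n$.

\emph{Step 1: reduction to one pair.} By \eqref{eq:center} and \eqref{eq:tail}, on $\mathcal E_{ij}$ and outside an event of negligible probability,
\[ \delta(-1/n)=(1+o(1))\,(-1/n)^{k+1}\bigl(1-h_{k+2}/n+o(1)\bigr). \]
This has the opposite sign to $\delta(-t)$ for small $t$, so \eqref{eq:sign} gives the required reversal. We will show that $\Pr(\mathcal E_{ij})\ge c\omega$. Granting this, let $W$ count the ordered pairs for which $\mathcal E_{ij}$ occurs, so that $\E W\ge cn^2\omega\ge c$. The events $\mathcal E_{ij}$ and $\mathcal E_{ji}$ are disjoint. Lemma \ref{lem:fourier} with $\nu=2$ therefore gives
\[ \E W^2\le\E W+Cn^4\omega^2\le C(\E W)^2. \]
Hence $\Pr(W>0)\ge(\E W)^2/\E W^2\ge c$.

\emph{Step 2: conditional means.} Let $\N_l$ be the event that $G^c$ has no edge or loop inside $\{i,j\}$ and $\delta_1=\dots=\delta_l=0$. On $\N_l$ we have $y_l=y_0Z^l$ and $\delta_{l+1}=h_{l+1}=y_lZe$. We claim that
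\begin{align}
\E[\delta_{l+1}\mid\F_l]&\prec n^{-c}d^{(l+1)/2}&&\text{on }\N_l,\ 1\le l\le k,\label{eq:mean1}\\
\E[h_{k+2}\mid\G_k]\prec n^{-c}d^{(k+2)/2},\qquad\|y_k\|_\infty&\prec n^{-c}d^{k/2}&&\text{on }\N_k.\label{eq:mean2}
\end{align}
For $l=1$ the mean in \eqref{eq:mean1} is zero, because $y_1$ vanishes on $S_1=\{i,j\}$.

Put $T=F_{k-1}$. Split $y_{k-1}=y'+y''$, with $y'$ supported on $S_{k-1}$ and $y''$ on $T$, and put $f=y''Z$. For $s=1,2$, on $\N_k$,
\begin{equation}\label{eq:four}
h_{k+s}=y'Z^{s+1}e+\sum_{v\in S_{k-1}}f(v)(Z^se)_v+\sum_{v\in T}f(v)(Z^se)_v+\sum_{v\notin S_k}f(v)(Z^se)_v .
\end{equation}
We show that the first three terms are $\prec n^{-c}d^{(k+s)/2}$. If $k=1$ they vanish, and $\|y_1\|_\infty\le1$.

Let $k\in\{2,3\}$ and $\sigma^2=d^k/n$. Then $1\le\sigma^2\le n^{-1/5}d$, and $|T|p\asymp\sigma^2$ by Lemma \ref{lem:fourier}. If $k=2$, then $y'=0$ and $\|y''\|_\infty\le1$. If $k=3$, then $\|y'\|_1$ is at most the number of edges from $F_1$ to $S_2$, and $|y''(v)|$ is at most the number of edges from $F_1$ to $v$. Given $\F_1$, these are binomial with means $O(\sigma^2)$ and $o(1)$. So in both cases
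\[ \|y'\|_1\prec\sigma^2,\qquad\|y''\|_\infty\prec1 . \]
Lemma \ref{lem:moments}(a) now bounds the first term of \eqref{eq:four} as required. For $k=3$ it also gives $\E[\delta_3\mid\F_2]=y'Ze\prec\sigma^2\sqrt d$, which is \eqref{eq:mean1} for $l=2$.

Bernstein's inequality, given $\F_{k-1}$, yields $\|f\|_\infty\prec\sigma$. Hence $\|y_k\|_\infty\prec\sigma^2$, as required in \eqref{eq:mean2}. Since $|S_{k-1}|\le5d^{k-2}\le5d^{(k-1)/2}$, the second term is $\prec\sigma d^{(k-1+s)/2}$.

For the third term, condition on $\F_{k-1}$ and let $Z'$ be $Z$ with the rows in $S_{k-1}$ set to zero. The vector $x=(Z-Z')e$ is then fixed, and $\|x\|_\infty\prec\sqrt d$. The term equals $y''Z'\Pi_TZ'e$ if $s=1$, and $y''Z'\Pi_TZ'(Z'e+x)$ if $s=2$. By Lemma \ref{lem:moments}(b), it is $\prec|T|p^{1/2}d^{s/2}\asymp\sigma d^{(k-1+s)/2}$. As $\sigma\le n^{-1/10}\sqrt d$, the three terms have the claimed size.

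It remains to treat the fourth term, for all three values of $k$. For $s=1$ it has mean zero given $\F_k$, which proves \eqref{eq:mean1} for $l=k$. It is also $\prec d^{(k+1)/2}$, because $h_{k+1}$ and the other three terms are. For $s=2$ and $v\notin S_k$,
\[ \E[(Z^2e)_v\mid\G_k]=\bar u\,(Ze)_v,\qquad\bar u=\frac1n\sum_u(\deg u-d)\prec\sqrt{d/n}. \]
So the conditional mean of the fourth term for $s=2$ is $\bar u$ times the fourth term for $s=1$. This is $\prec n^{-1/2}d^{(k+2)/2}$, and \eqref{eq:mean2} follows.

\emph{Step 3: limit theorems.} With probability $1-o(1)$ there is no edge or loop inside $\{i,j\}$. Given this, $\delta_1$ is the difference of two independent Bin$(n-2,p)$ variables. So $\Pr(\N_1)\ge cd^{-1/2}$.

Let $1\le l\le k$, and condition on an outcome of $\F_l$ in $\N_l$ for which the overwhelming bounds hold. By \eqref{eq:var} and $\|y_l\|_2\le\sqrt2\,\|Z\|_2^l$, the variance $V$ of $\delta_{l+1}$ is of order $d^{l+1}$. By \eqref{eq:mean1}, its mean is $o(\sqrt V)$. Up to a constant, $\delta_{l+1}$ is a sum of independent terms $y_l(v)B_{vu}$, each of size $O(\sqrt{V/d})$. Hence the characteristic function of $\delta_{l+1}/\sqrt V$ converges to the standard Gaussian one. The bound \eqref{eq:char} justifies dominated convergence in the inversion formula, and gives
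\[ \Pr(\delta_{l+1}=x\mid\F_l)=\frac{1+o(1)}{\sqrt{2\pi V}}\ge cd^{-(l+1)/2}\qquad(x=0,1). \]
Multiplying over $l$, we obtain $\Pr(\N_k\text{ and }\delta_{k+1}=1)\ge c\omega$.

Finally, condition on $\G_k$ within this event. Overwhelmingly, a constant fraction of the degrees exceed $d+\sqrt d$ and a constant fraction are below $d$. So each $X_v$, $v\in F_k$, has variance at least $cd^2$. By Hoeffding's inequality, its third absolute central moment is $\prec d^3$. By \eqref{eq:var}, the standard deviation of $h_{k+2}=y_kZ^2e$ is at least $cd^{(k+2)/2}\ge cn$. By \eqref{eq:mean2}, its mean is negligible in comparison, and the Berry--Esseen error is $\prec\|y_k\|_\infty d^{-k/2}\prec n^{-c}$. Thus $\Pr(h_{k+2}\ge2n\mid\G_k)\ge c$, and $\Pr(\mathcal E_{ij})\ge c\omega$.
\end{proof}

\section{Exact computation of the common ranking}\label{sec:algorithm}

The bounds on the depth make it unnecessary to solve a linear system.

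\begin{corollary}\label{cor:algorithm}
There is a deterministic algorithm that takes the list of the $m$ edges missing from $G$, uses $O((n+m)\log^4n)$ bit operations, and returns a ranking of the nodes. Under the hypotheses of Theorem \ref{thm:smooth} or of Theorem \ref{thm:random}(a), with probability $1-o(1)$ over $G$, this is the exact ranking, ties included, of every member of $\C(G)$.
\end{corollary}

\begin{proof}
Let $K=\lceil C_1\log n\rceil$, with $C_1$ large enough for both theorems. Compute the integer vectors $B^le$ for $l\le K$. This takes $O((n+m)K)$ additions of integers with $O(\log^2n)$ bits. Then sort the nodes $v$ in decreasing lexicographic order of the lists
\[ \bigl(-(Be)_v,\ (B^2e)_v,\ \dots,\ (-1)^K(B^Ke)_v\bigr). \]
This takes $O(n\log n)$ comparisons of strings with $O(\log^3n)$ bits. If all finite depths are at most $K$, the result is the alternating order. If all pairs are also stable, Theorem \ref{thm:all}(b) applies.
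\end{proof}

Neither the Katz parameter nor the spectral radius of $A$ enters the algorithm. In particular, the cost does not grow as $t$ approaches $\rho(A)^{-1}$.

\section{Conclusions}

Negative parameter Katz on the complement reproduces more than Katz centrality at the matching parameter. When the complement has bounded degrees, it agrees with all walk-based centralities and with eigenvector centrality up to a superpolynomially small relative difference, whose order we have determined. After a slight random perturbation the agreement is exact with high probability, and the ranking can be computed in nearly linear bit complexity. For random directed graphs we have found all the density exponents for which this agreement holds with high probability.

Exact agreement is false for some very dense graphs, by Proposition \ref{prop:sharp}, and we do not claim a nearly linear exact algorithm for every input. For undirected random graphs, our results cover the range from a large constant $d$ up to $n^\gamma$. The rest of that range, and the extension to weighted graphs, remain open.

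\end{document}
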